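# Worst-Case AoI in Resource-Constrained Multi-Source Relaying Systems: A Sharp Factor Two for Lagrangian Scheduling and Linear Losses for Lyapunov-based Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zakeri, Moltafet, Leinonen, and Codreanu proposed three policies for minimizing the weighted sum average age of information (AoI) of $I$ sources in a relaying system with an average transmission budget. We determine how far each policy can be from the optimum.

With bounded AoI values, the deterministic Lagrangian policy is within a factor of two of the optimum, up to the bisection tolerance. This factor is sharp.

With unbounded AoI values, we construct error-free systems in which the drift-plus-penalty policy loses a factor of at least $I/9$ for every trade-off parameter $V$. This order is tight when $VW\ge1$, where $W$ is the total weight. Using the square roots of the weights reduces the factor to $5+O(1/V)$ in every system.

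Finally, we analyze the exact maximizer of the $\gamma$-discounted reward of the learning policy, again with unbounded AoI values. Its worst-case factor is $\Theta(1+I\min\{1,(1-\gamma)M\})$, where $1/M$ is the largest delivery rate that the links and the budget allow. This holds for $M\ge8$, $VW\ge1$, and a horizon $1/(1-\gamma)$ no shorter than the mean time to cross both links.

## I. Introduction

The age of information (AoI) measures how old the newest status update at a monitor is [2]. When updates pass through a relay and energy is scarce, a scheduler has to decide both which source each link serves and whether a transmission is worth its cost.

Zakeri et al. [1] studied this problem with multiple sources, random arrivals, unreliable links, and a system-wide transmission budget. They developed three policies:

1. a deterministic policy, obtained by Lagrangian relaxation and bisection;
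2. a drift-plus-penalty-based scheduling policy (DPP-SP);
3. a deep reinforcement learning policy whose reward contains a Lyapunov drift.

Their simulations, mostly with two equally weighted sources, indicate that the first two policies are near-optimal and that the third often is. No bound on the distance to the optimum is proved.

In this paper, we ask how much an optimal scheduler can gain over each policy. Although the policies perform similarly in those simulations, their worst cases differ greatly. The deterministic policy leaves at most a factor of two, whereas the other two can leave a factor proportional to the number of sources.

### A. Contributions

- For bounded AoI values, we prove that if the deterministic policy uses a fraction $\nu$ of the budget, then it is within a factor $2-\nu$ of the optimum, up to the bisection tolerance. An example shows that the constant $2$ cannot be lowered.
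- For unbounded AoI values and every budget, we give an error-free system in which DPP-SP loses a factor $I/9$ for all $V$. We prove an upper bound of the same order for $VW\ge1$, and a constant upper bound for a square-root variant.
- For unbounded AoI values, we give matching upper and lower bounds, up to absolute constants, for a perfectly trained learning policy, under the conditions of Corollary 1. For each fixed discount factor, we also give a system in which it loses almost a factor $I$ for all $V$.

### B. Related Works

The mixture structure of optimal policies in constrained Markov decision processes goes back to [3]. It has been used for AoI over one hop [4] and two hops [5]. These results describe the optimal mixture, but do not bound the loss from keeping only its feasible component.

The square-root allocation and the associated converse are classical in periodic scheduling [6] and in single-hop AoI scheduling [7]. Constant-factor guarantees with stochastic arrivals are known for one hop [8], [9]. Our converse in Lemma 1 and the idea of square-root coefficients come from this line of work.

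For relaying without a budget, greedy scheduling was studied in symmetric generate-at-will systems in [10]. The age-difference heuristic of [11] is close to DPP-SP without its virtual queue.

The virtual-queue technique is described in [12]. A frame-based variant with an $O(1/V)$ optimality gap, under a renewal assumption and with one AoI-oriented user, appears in [13]. Theorem 4 shows that DPP-SP has no such guarantee. Lyapunov rewards for reinforcement learning were examined in [14], and the telescoping that leads to (5) is the reward-shaping identity of [15].

To our knowledge, the worst-case factor was not previously known for any of the three policies of [1].

### C. Organization

Section II gives the model and a benchmark. Sections III, IV, and V treat the three policies in turn. Section VI concludes the paper, and the longer proofs are in the Appendix.

## II. System Model and Problem Formulation

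### A. System Model

We use the model of [1]. Source $i\in\{1,\dots,I\}$ has weight $w_i>0$, and one of its packets arrives at the transmitter in each slot with probability $\mu_i\in(0,1]$. The transmitter and the full-duplex relay store the newest packet of each source.

In slot $t$, the transmitter sends source $\alpha[t]$ and the relay sends source $\beta[t]$, where the value $0$ means idling. Transmissions on the two links succeed with probabilities $p_1,p_2\in(0,1]$. All arrival and channel variables are independent, and feedback is perfect.

Let $\theta_i$, $\psi_i$, and $\delta_i$ be the AoI at the transmitter, the relay, and the destination. The relative AoIs are $x_i=\psi_i-\theta_i$ and $y_i=\delta_i-\psi_i$. The value $\theta_i$ becomes $0$ upon an arrival and otherwise grows by one, while

$$
\begin{aligned}
\psi_i[t+1]&=\psi_i[t]+1-x_i[t]\,\mathbb 1\{\alpha[t]=i,\ \text{link 1 succeeds}\},\\
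\delta_i[t+1]&=\delta_i[t]+1-y_i[t]\,\mathbb 1\{\beta[t]=i,\ \text{link 2 succeeds}\}.
\end{aligned}\tag{1}
$$

All AoIs start at zero and are capped at $N$. Section III takes $N<\infty$, as the deterministic policy requires. The other two policies need no cap, and Sections IV and V take $N=\infty$.

We call a system *ideal* if $N=\infty$, $p_1=p_2=1$, and $\mu_i=1$ for all $i$.

### B. Problem Formulation

Let $C[t]=\sum_iw_i\delta_i[t]$, and let $D[t]\in\{0,1,2\}$ be the number of transmissions in slot $t$. Write $\langle Z\rangle_T=\frac1T\sum_{t<T}\mathbb E Z[t]$. For a causal, possibly randomized policy $\pi$, define

$$
J(\pi)=\limsup_{T\to\infty}\langle C\rangle_T,\qquad \bar D(\pi)=\limsup_{T\to\infty}\langle D\rangle_T .
$$

A policy is *feasible* if $\bar D(\pi)\le\Gamma$, where $\Gamma\in(0,2]$ is the budget. Let $J^*$ be the infimum of $J$ over feasible policies. We study the ratio $J(\pi)/J^*$, using the notation

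$$
W=\sum_iw_i,\qquad S=\sum_i\sqrt{w_i},\qquad w_{\max}=\max_iw_i,\qquad J_0=\sum_iw_i\Big(\frac1{\mu_i}-1\Big),
$$

$$
\kappa=\frac1{p_1}+\frac1{p_2},\qquad M=\max\Big\{\frac\kappa\Gamma,\frac1{p_1},\frac1{p_2}\Big\}.
$$

Note that $W\le S^2$ and $\kappa\le2M$. In an ideal system, $M=2/\Gamma$.

The virtual queue of [1] is

$$
H[t+1]=\max\{H[t]+D[t]-\Gamma,0\},\qquad H[0]=0,
$$

and its Lyapunov function is $L(H)=H^2/2$.

**Lemma 1.** *Let $N=\infty$.*

*(a) $J^*\ge\max\{J_0,\ MS^2/2\}$.*

*(b) In an ideal system with weights $(1,\varepsilon,\dots,\varepsilon)$, we have $\limsup_{\varepsilon\to0}J^*\le(M+4)/2$.*

*(c) A policy with $\sup_T\langle H\rangle_T<\infty$ is feasible.*

*Proof.* See Appendix A. ∎

## III. The Deterministic Policy

Let $N<\infty$. For $\lambda\ge0$, a *$\lambda$-optimal policy* minimizes $J+\lambda\bar D$ among stationary deterministic policies. In a finite average-cost Markov decision process, no history-dependent randomized policy has a smaller cost [16, Sec. 5.5 and Ch. 9].

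The bisection in [1, Alg. 1] is designed to return a $\lambda^+$-optimal policy $\pi^+$ and a $\lambda^-$-optimal policy $\pi^-$ such that

$$
0\le\lambda^+-\lambda^-\le\zeta,\qquad \bar D(\pi^+)\le\Gamma,\qquad \bar D(\pi^-)>\Gamma\ \text{ or }\ \lambda^-=0. \tag{2}
$$

The policy $\pi^+$ is deployed, and $\pi^-$ supplies a lower bound. We use only exact $\lambda$-optimality and (2).

The main step is to run a policy on a randomly slowed clock.

**Lemma 2.** *For every stationary deterministic policy $\pi$ and every $q\in(0,1)$, there is a causal policy $\pi_q$ with*

$$
J(\pi_q)\le J(\pi)/q,\qquad \bar D(\pi_q)\le q\bar D(\pi).
$$

*Consequently, every $\lambda$-optimal policy satisfies $\lambda\bar D(\pi)\le J(\pi)$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Suppose that (2) holds, and let $\nu=\bar D(\pi^+)/\Gamma$. Then*

$$
J(\pi^+)\le(2-\nu)J^*+\zeta\Gamma,\qquad \tfrac12J^*-\zeta\le J(\pi^-)\le J^*.
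$$

*Proof.* Comparison with feasible policies gives

$$
J(\pi^\pm)+\lambda^\pm\bar D(\pi^\pm)\le J^*+\lambda^\pm\Gamma .
$$

Hence $J(\pi^-)\le J^*$ and $J(\pi^+)\le J^*+(1-\nu)\lambda^+\Gamma$. By (2) and Lemma 2,

$$
\lambda^-\Gamma\le\lambda^-\bar D(\pi^-)\le J(\pi^-)\le J^* .
$$

Since $\lambda^+\le\lambda^-+\zeta$, the first claim follows. Finally, the $\lambda^+$-optimality of $\pi^+$ and Lemma 2 give

$$
J^*\le J(\pi^+)\le J(\pi^-)+\lambda^+\bar D(\pi^-)\le2J(\pi^-)+2\zeta .\qquad∎
$$

Thus the unused budget certifies the quality of the policy. If $\pi^+$ spends 95% of the budget, then it is within 5% of the optimum, apart from the term $\zeta\Gamma$.

**Theorem 2.** *For every $r<2$, there is a single-source system with $N<\infty$ and $p_1,p_2<1$ in which every feasible $\lambda$-optimal policy, for any $\lambda\ge0$, has $J\ge rJ^*$.*

*Proof.* See Appendix C. ∎

**Remark 1.** In this example $N$ is comparable to $M$, and the deterministic policy abandons the source. We do not determine the sharp constant under an additional requirement that $N$ be much larger.

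## IV. The Low-Complexity Scheduling Policy

Let $N=\infty$ and $V>0$. For coefficients $v_i>0$, put

$$
X[t]=p_1\max_iv_ix_i[t],\qquad Y[t]=p_2\max_iv_iy_i[t].
$$

Under the policy $\mathrm{DPP}(v)$, the transmitter sends a source attaining the first maximum if $VX[t]\ge H[t]$, and idles otherwise. The relay acts in the same way with $Y[t]$. Ties are broken arbitrarily. DPP-SP is the case $v_i=w_i$.

**Theorem 3.** *The policy $\mathrm{DPP}(v)$ is feasible. With $U=\sum_iv_i$, it satisfies*

$$
J\le J_0+2M\Big(U+\frac1V\Big)\sum_i\frac{w_i}{v_i}. \tag{3}
$$

*In particular,*

$$
\frac{J(\text{DPP-SP})}{J^*}\le1+\frac{4I(W+1/V)}{S^2},\qquad \frac{J(\mathrm{DPP}(\sqrt w))}{J^*}\le5+\frac4{VS}.
$$

*Proof.* Let $a$ and $b$ indicate transmissions on the two links, and let $h=H/V$. We omit the subscript $T$.

Summing (1) with coefficients $v_i$ and using the nonnegativity of the AoIs gives $\langle aX\rangle\le U$ and $\langle bY\rangle\le U$. By the scheduling rule, $A=\langle ah\rangle\le U$ and $B=\langle bh\rangle\le U$. Summing

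$$
L(H[t+1])-L(H[t])\le H[t](D[t]-\Gamma)+2
$$

gives $\Gamma\langle h\rangle\le A+B+2/V$. Feasibility follows from Lemma 1(c).

Since $X<h$ whenever $a=0$, we have $\langle X\rangle\le U-A+\langle h\rangle$. Likewise, $\langle Y\rangle\le U-B+\langle h\rangle$. Therefore

$$
\frac{\langle X\rangle}{p_1}+\frac{\langle Y\rangle}{p_2}\le M(2U-A-B)+M\Big(A+B+\frac2V\Big)=2M\Big(U+\frac1V\Big).
$$

Now (3) follows from $\delta_i\le\theta_i+(X/p_1+Y/p_2)/v_i$ and $\mathbb E\theta_i[t]\le1/\mu_i-1$. The ratios follow from Lemma 1(a). ∎

For equal weights, $IW=S^2$, so DPP-SP is within a factor $5+4/(VW)$ of the optimum. For general weights with $VW\ge1$, the bound is at most $1+8I$. The next theorem shows that the linear growth occurs.

**Theorem 4.** *In an ideal system, for all weights, all budgets, and all $V>0$,*

$$
J(\text{DPP-SP})\ge\frac{Iw_{\max}}2\max\Big\{1,\frac M2-1\Big\}. \tag{4}
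$$

*Hence, for every $I$ and $\Gamma$, there are weights for which $J(\text{DPP-SP})\ge IJ^*/9$ for all $V>0$.*

*Proof.* See Appendix D. ∎

The reason is that a light source is served only when its weighted relative AoI reaches that of the heaviest source. Every source then contributes about as much as the heaviest one.

**Remark 2.** Polynomially small weights suffice for a linear loss. Letting $V\to\infty$ in (3) with $v_i=\sqrt{w_i}$ gives $J^*\le J_0+2MS^2$. For an ideal system with weights $(1,I^{-2},\dots,I^{-2})$, this yields $J^*\le8M$, while the right-hand side of (4) is at least $IM/8$.

## V. The Learning-based Policy

Let $N=\infty$. The learning policy of [1] observes the state $z[t]$, which consists of the AoIs and $H[t]$. Its reward is

$$
r[t]=-\big(L(H[t+1])-L(H[t])+VC[t+1]\big).
$$

It is trained by Q-learning with a discount factor $\gamma\in(0,1)$, which equals $0.99$ in [1]. We study the target of this training.

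A *$\gamma$-optimal policy* is a stationary deterministic policy that maximizes $\mathbb E\sum_t\gamma^tr[t]$ from every state. Put $c=1-\gamma$. The drift terms telescope, so such a policy attains

$$
\Psi(z)=\min_\pi\mathbb E_z\sum_{k\ge1}\gamma^{k-1}\ell(z[k]),\qquad \ell=cL(H)+VC. \tag{5}
$$

The action set is finite, and $\ell(z[k])$ is nonnegative and grows at most quadratically in $k$. Thus $\Psi$ is finite, it satisfies the Bellman equation, and a $\gamma$-optimal policy exists.

The loss is governed by

$$
\chi=\min\{1,(1-\gamma)M\}.
$$

**Theorem 5.** *Every $\gamma$-optimal policy is feasible. If $(1-\gamma)\kappa\le1$ and $VW\ge1$, then it satisfies*

$$
J\le4000\,(1+I\chi)\,J^* .
$$

*Proof.* See Appendix E. ∎

**Theorem 6.** *Consider a $\gamma$-optimal policy in an ideal system with arbitrary weights.*

*(a) If $\gamma\ge1/2$, $M\ge8$, and $Vw_{\max}\ge32/(1-\gamma)$, then $J\ge Iw_{\max}M\chi/64$.*

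*(b) For fixed $\gamma\in(0,1)$ and $\Gamma\to0$, we have $J\ge(1-o(1))Iw_{\max}M/2$. The term $o(1)$ does not depend on $V$, $I$, or the weights.*

*Proof.* See Appendix F. ∎

Combining these theorems with Lemma 1(b) gives the following.

**Corollary 1.** *(i) Fix $I$, $\gamma\in[1/2,1)$, and $M\ge8$. Let $R$ be the supremum of $J/J^*$ over $\gamma$-optimal policies in systems with these parameters, $(1-\gamma)\kappa\le1$, and $VW\ge1$. Then*

$$
\max\{1,\ I\chi/48\}\le R\le4000\,(1+I\chi).
$$

*(ii) For every $I$, $\gamma\in(0,1)$, and $\eta>0$, there is an ideal system in which every $\gamma$-optimal policy has $J\ge(1-\eta)IJ^*$, for all $V>0$.*

In the setting of (i), the worst-case factor stays bounded as $I$ grows exactly when the horizon $1/(1-\gamma)$ is at least of order $IM$. This is the time needed to update every source once. The loss belongs to the training objective, so learning that objective more accurately does not remove it.

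## VI. Conclusion

We determined the room for improvement in the three policies of [1]. With bounded AoI values and exact bisection, it is a sharp factor of two for the deterministic policy. With unbounded AoI values and $VW\ge1$, it is linear in $I$ for DPP-SP, and square-root coefficients reduce it to a constant for large $V$. For the perfectly trained learning policy, it is $\Theta(1+I\chi)$ under the conditions of Corollary 1.

The linear lower bounds use error-free links, an arrival in every slot, and unequal weights, so they do not conflict with the equal-weight simulations in [1]. We have not optimized the constants in Sections IV and V.

## Appendix

### A. Proof of Lemma 1

(a) The bound $J_0$ follows from $\delta_i\ge\theta_i$ and $\mathbb E\theta_i[t]\to1/\mu_i-1$.

Let $n_i$ be the expected number of deliveries before slot $T$ that give the destination a fresher packet of source $i$. These deliveries divide slots $1,\dots,T$ into runs, and a run of length $l$ has total AoI at least $l^2/2$. The Jensen and Cauchy–Schwarz inequalities give

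$$
\sum_{t=1}^T\mathbb EC[t]\ge\frac{T^2}2\sum_i\frac{w_i}{n_i+1}\ge\frac{T^2S^2}{2(I+\sum_in_i)} .
$$

Each such delivery needs its own success on each link. Link $j$ is therefore used at least $\sum_in_i/p_j$ times in expectation. Each link is used at most $T$ times, and under a feasible policy the expected total is at most $\Gamma T+o(T)$. Hence $\sum_in_i\le T/M+o(T)$, which proves (a).

(b) Let $Q=\lfloor M\rfloor+1\ge2$. Send source 1 in every $Q$-th slot, and forward every packet in the slot after it is sent. Source 1 has average AoI $(Q+3)/2\le(M+4)/2$ and uses the rate $2/Q<\Gamma$.

Serve the other sources periodically in unused slots, rarely enough to respect the budget. Their average AoIs are finite and independent of $\varepsilon$.

(c) The queue rises by at most $2$ per slot, so $\sum_{t\le T}H[t]\ge H[T]^2/4$. Hence $\mathbb EH[T]=O(\sqrt T)$. The claim follows from $\sum_{t<T}D[t]\le\Gamma T+H[T]$. ∎

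### B. Proof of Lemma 2

Mark slot $t_0=0$, and mark each later slot independently with probability $q$. Let $t_0<t_1<\cdots$ be the marked slots.

The policy $\pi_q$ idles in unmarked slots. It simulates a virtual system whose slot $k$ uses the arrivals and channel outcomes of slot $t_k$. In slot $t_k$, it takes the action that $\pi$ takes in the virtual system. The virtual process has the law of the system under $\pi$ and is independent of the marks.

By induction, if a virtual node holds a packet generated in virtual slot $g$, then the corresponding real node holds a packet generated no earlier than $t_g$.

Fix $k\ge1$ and condition on the virtual destination AoI $\hat\delta_i[k]=d$, where $1\le d\le k$. Let $G=t_k-t_{k-1}$. If $d<N$, then $\delta_i[t]\le t-t_{k-d}$ for $t_{k-1}<t\le t_k$. The expected sum of $\delta_i$ over these slots is thus at most

$$
\mathbb E\Big[G\,(t_{k-1}-t_{k-d})+\frac{G(G+1)}2\Big]=\frac{d-1}{q^2}+\frac1{q^2}=\frac d{q^2}.
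$$

If $d=N$, the expected sum is at most $N/q\le d/q^2$. Therefore

$$
\mathbb E\sum_{t\le t_K}C[t]\le q^{-2}\sum_{k\le K}\mathbb E\hat C[k].
$$

Take $K=\lceil qT\rceil$. Costs are bounded and $\mathbb E|t_K-T|=O(\sqrt T)$, so $J(\pi_q)\le J(\pi)/q$. The two systems make the same transmissions, so $\bar D(\pi_q)\le q\bar D(\pi)$.

If $\pi$ is $\lambda$-optimal, then $J+\lambda\bar D\le J/q+\lambda q\bar D$. This is $\lambda\bar D\le J/q$, and we let $q\uparrow1$. ∎

### C. Proof of Theorem 2

Fix $\eta\in(0,1/2)$ and $N\ge3$. Take $w_1=\mu_1=1$, $\Gamma=2(1-\eta)/N$, and $p_1=p_2=p$ with $1-\eta<p^2<1$. Put

$$
\sigma=\sum_{a=2}^{N-1}(N-a)=\frac{(N-1)(N-2)}2 .
$$

First we give a comparison policy for any rate $d\le2/N$. Divide time into blocks of $N$ slots. With probability $Nd/2$, use link 1 in the first slot of a block and link 2 in the second. If both succeed, the sum of $N-\delta_1$ over the block is at least $\sigma$. Thus

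$$
\bar D=d,\qquad J\le N-p^2\sigma d/2 . \tag{6}
$$

In particular, $J^*\le N-(1-\eta)^2\sigma/N$.

Now let $\pi$ be a feasible $\lambda$-optimal policy. Let $d_1$ and $d_2$ be its transmission rates on the two links, and let $d=d_1+d_2$.

Suppose that $\pi$ uses link 1 in the state $(\theta,\psi,\delta)=(0,N,N)$. From any slot $t\ge1$, this state is reached after $N-1$ slots in which link 1 is idle. Hence

$$
d_1\ge\frac1N\ge\frac{(1+\eta)d}2,\qquad\text{and so}\qquad d_2\le\frac{(1-\eta)d}2 .
$$

A new packet reaches the destination with AoI at least $2$, so it contributes at most $\sigma$ to the sum of $N-\delta_1$. Consequently,

$$
J(\pi)\ge N-\sigma d_2>N-p^2\sigma d/2 .
$$

The policy in (6) has the same rate and a smaller AoI, which contradicts $\lambda$-optimality.

Therefore $\pi$ leaves link 1 idle in the state $(0,N,N)$. This state is then absorbing, and it is reached almost surely because $p<1$. Hence $J(\pi)=N$. As $N\to\infty$ and $\eta\to0$, the resulting lower bound on $J(\pi)/J^*$ tends to $2$. ∎

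### D. Proof of Theorem 4

Both linear lower bounds examine the slots in which the virtual queue is lowest. Put

$$
\underline H=\liminf_{t\to\infty}H[t],\qquad n=\lceil M/2\rceil-1 .
$$

**Lemma 3.** *Consider a trajectory of an ideal system.*

*(a) If $\underline H<\infty$, there is a sequence of slots $t\to\infty$ along which $H[t]\to\underline H$, slots $t-n,\dots,t-1$ contain no transmission, and $\psi_i[t]\ge M/2$ and $\delta_i[t]\ge M$ for all $i$.*

*(b) Consider the generation times of the successive packets of source $i$ received by the relay, or those received by the destination. If they are finite in number, or their spacings have limit inferior at least $g$, then the lower time average of $\delta_i$ is at least $g/2$.*

*Proof.* (a) Take any sequence along which $H[t]\to\underline H$. For fixed $k$, the number of transmissions in slots $t-k,\dots,t-1$ is at most

$$
k\Gamma+H[t]-H[t-k]\le k\Gamma+o(1).
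$$

This number is an integer. Eventually, it is therefore at most $k\Gamma=2k/M$ for every integer $k\le M$.

Taking $k=n$ gives the idle slots. If $\psi_i[t]=k<t$, the last $k$ slots contain a transmission. If $\delta_i[t]=k<t$, they contain two. This gives the AoI bounds.

(b) If $s<s'$ are successive generation times, then $\delta_i[t]\ge t-s$ for $s<t\le s'$. The average over this interval is at least $(s'-s)/2$. With finitely many packets, $\delta_i[t]\to\infty$. ∎

Dividing all weights by $w_{\max}$ and multiplying $V$ by $w_{\max}$ leaves the policy unchanged. We may thus assume $w_1=w_{\max}=1$.

The proof of Theorem 3 shows that $\underline H<\infty$. For $t\ge1$, we have $x_i[t]=\psi_i[t]$ and $X[t]\ge x_1[t]\ge1$.

Suppose that $\Gamma<1$, so that $n\ge1$. For $t$ as in Lemma 3(a), slot $t-1$ is idle. Hence

$$
H[t]+\Gamma\ge H[t-1]>Vx_1[t-1]\ge V(1/\Gamma-1).
$$

Passing to the limit gives

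$$
\underline H+1\ge(V+\Gamma)(1/\Gamma-1). \tag{7}
$$

Next, let $t\to\infty$ through the slots in which link 1 is used. If $x_1[t]\ge1/\Gamma$, then $X[t]\ge1/\Gamma$. Otherwise, source 1 was sent in the recent slot $t-x_1[t]$, so

$$
VX[t]\ge H[t]\ge H[t-x_1[t]]+1-\Gamma x_1[t]\ge\underline H+1-\Gamma X[t]-o(1).
$$

By (7), both cases give $X[t]\ge1/\Gamma-1-o(1)$.

Thus, for every $\Gamma$, the source $i$ sent on link 1 satisfies $w_ix_i[t]\ge\xi-o(1)$, where $\xi=\max\{1,M/2-1\}$. The value $x_i[t]$ is the spacing between its successive packets at the relay. By Lemma 3(b), each source contributes at least $\xi/2$, which proves (4).

The last claim follows from Lemma 1(b) and $\xi/(M+4)\ge1/8$. ∎

### E. Proof of Theorem 5

*1) A drift inequality.* Let $\Phi=\ell+\gamma\Psi\ge0$. Under a $\gamma$-optimal policy, the Bellman equation reads $\mathbb E\{\Phi(z[t+1])\mid z[t]\}=\Psi(z[t])$. The conditional drift of $\Phi$ is therefore $c\Psi-\ell$, and

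$$
\langle\ell-c\Psi\rangle_T\le\Phi(z[0])/T . \tag{8}
$$

We apply (8) with upper bounds on $\Psi$ obtained from comparison policies. Idling forever gives

$$
c\Psi\le cL(\max\{H-\Gamma,0\})+VC+VW/c\le\ell-c\Gamma H+2+VW/c .
$$

By (8), $\langle H\rangle_T$ is bounded. This proves feasibility.

*2) A second comparison policy.* Assume now that $c\kappa\le1$, which implies $\gamma\ge1/2$. Put $m=\kappa/\min\{\Gamma,1\}$, so that $\kappa\le m\le2M$. Fix positive probabilities $r_1,\dots,r_I$ that sum to one.

In each slot with no job in progress, the comparison policy starts a job with probability $1/m$. A job selects source $i$ with probability $r_i$, sends it on link 1 until success, and then sends it on link 2 until success. A *round* consists of the idle wait and the job, and has mean length at most $2m$.

In Steps 3 and 4, this policy starts at time $0$ from an arbitrary state $z$.

*3) Its virtual queue.* We claim that

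$$
\mathbb EL(H[k])\le L(H[0])+\kappa k . \tag{9}
$$

If $\Gamma\ge1$, the queue never rises. If $\Gamma<1$, let $G\ge H$ be $H$ plus the number of transmissions remaining in the job in progress.

While a job is in progress, $G$ falls by $\Gamma$ per slot. Otherwise, it moves to $\max\{G+A-\Gamma,0\}$, where $A$ is the length of the new job, or $0$ if none starts. The variable $A$ is independent of the past, with $\mathbb EA=\Gamma$ and $\mathbb EA^2\le(\Gamma/\kappa)\,2\kappa^2\le2\kappa$. Thus $\mathbb EL(G)$ grows by at most $\kappa$ per slot. Since $G[0]=H[0]$, (9) follows.

*4) Its AoIs.* Let $T_i$ be the total length of the rounds up to and including the first one for source $i$. Let $k-\Delta_i[k]$ be the slot of the link-1 success in the last job of source $i$ completed before slot $k$. Set $\Delta_i[k]=k$ if there is none. With $d_i=\delta_i-\theta_i$,

$$
\delta_i[k]=d_i[0]\,\mathbb 1\{k<T_i\}+\Delta_i[k]+\theta_i[k-\Delta_i[k]].
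$$

We average each of the three terms over $k\ge1$ with the weights $c\gamma^{k-1}$.

The first term has mean $(1-f_i)d_i[0]$, where $f_i=\mathbb E\gamma^{T_i-1}$. If $\tau$ is a round length, its three geometric phases give

$$
\frac1{\mathbb E\gamma^\tau}=(\gamma+cm)\Big(1+\frac c{\gamma p_1}\Big)\Big(1+\frac c{\gamma p_2}\Big)\le(1+cm)(1+c\kappa)^2\le1+7cm .
$$

The time $T_i$ is a geometric sum of round lengths, so

$$
\frac1{f_i}\le\frac1{\mathbb E\gamma^{T_i}}=1+\frac{1/\mathbb E\gamma^\tau-1}{r_i}\le1+\frac{7cm}{r_i}. \tag{10}
$$

For the second term, start from any slot and condition on the past. By memorylessness, finishing the current round and then reaching the end of a round of source $i$ takes at most $4m/r_i$ slots in expectation. By Markov's inequality, each window of $\lceil8m/r_i\rceil$ slots contains a whole round of source $i$ with conditional probability at least $1/2$.

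Hence $\mathbb E\Delta_i[k]\le2\lceil8m/r_i\rceil\le17m/r_i$. Also $\Delta_i[k]\le k$, so the second term has mean at most $\min\{1/c,\,17m/r_i\}$.

For the third term, put $\bar\theta_i=1/\mu_i-1$. Then

$$
\mathbb E\theta_i[j]=\bar\theta_i+(1-\mu_i)^j(\theta_i[0]-\bar\theta_i).
$$

The process $\Delta_i$ is independent of the arrivals. The third term therefore has mean $\theta_i[0]+\omega_i(\bar\theta_i-\theta_i[0])$, for a constant $\omega_i\in[0,1]$ that does not depend on $z$.

*5) Conclusion.* Steps 3 and 4 show that, in every state,

$$
c\Psi-\ell\le\kappa+V\sum_iw_i\Big(-f_id_i+\min\Big\{\frac1c,\frac{17m}{r_i}\Big\}+\omega_i(\bar\theta_i-\theta_i)\Big).
$$

Insert this into (8), and use $\langle\theta_i\rangle_T\to\bar\theta_i$ and $1/V\le W$. The $\gamma$-optimal policy then satisfies

$$
J\le J_0+\Big(\max_i\frac1{f_i}\Big)\Big(\kappa W+\sum_iw_i\min\Big\{\frac1c,\frac{17m}{r_i}\Big\}\Big).
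$$

If $cM\le1$, take $r_i=\frac12(1/I+\sqrt{w_i}/S)$. By (10) and Lemma 1(a),

$$
J\le J_0+(1+28cMI)\,70MS^2\le(141+3920\,cMI)J^* .
$$

If $cM>1$, take $r_i=1/I$. Since $\kappa\le1/c$,

$$
J\le J_0+15cMI\cdot\frac{2W}c\le(1+60I)J^* .\qquad∎
$$

### F. Proof of Theorem 6

As in Appendix D, assume $w_1=w_{\max}=1$. The trajectory is deterministic and minimizes $\sum_t\gamma^t\ell(z[t])$ over all action sequences. By Step 1 of Appendix E, $\underline H<\infty$. Define

$$
P(h)=\big(h+\tfrac12\big)+\gamma\big(h+\tfrac32\big).
$$

This is the approximate discounted queue cost of one update at backlog $h$. We bound it from below by inserting an update, and from above by deleting one. When a modification starts in slot $s$, we divide all cost changes by $\gamma^{s+1}$.

*1) Inserting an update.* Let $2\le K\le n$, take $t$ as in Lemma 3(a), and put $s=t-K$. Send source 1 on link 1 in the idle slot $s$, and on link 2 in the idle slot $s+1$. Keep all other actions.

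No AoI increases, and $\delta_1$ falls by at least $M-K$ in slots $s+2,\dots,t$. The queue rises by at most $1$ in slot $s+1$, and by at most $2$ afterwards. On the original trajectory,

$$
H[s+k]\le H[t]+K\Gamma+2\max\{k-K,0\}.
$$

The queue cost therefore rises by at most $P(H[t])+2K\Gamma+4\gamma^K/c$. Optimality and a passage to the limit give

$$
P(\underline H)+2K\Gamma+\frac{4\gamma^K}c\ \ge\ \frac{V\gamma}c(M-K)(1-\gamma^{K-1}). \tag{11}
$$

*2) Deleting an update.* Consider a packet of any source $i$ that is sent on link 1 in slot $s$ and first forwarded in slot $s+j$, where $j\ge1$. Suppose that it advances the time stamp at the destination by $y>0$. Delete both transmissions.

Only $\delta_i$ changes among the destination AoIs. It rises by at most $y$, and only from slot $s+j+1$ on. Let $H'\le H$ be the new queue. Optimality gives

$$
\frac{Vw_iy\,\gamma^j}c\ \ge\ c\sum_{k\ge1}\gamma^{k-1}\big(L(H[s+k])-L(H'[s+k])\big). \tag{12}
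$$

Let $e_k$ be the number of deleted transmissions before slot $s+k$. Thus $e_k=1$ for $k\le j$, and $e_k=2$ for $k>j$. For $h\ge0$,

$$
e_k\big(h+\tfrac12e_k\big)=\big(h+\tfrac12\big)+\big(h+\tfrac32\big)\mathbb 1\{k>j\}. \tag{13}
$$

*3) Proof of (a).* Take $K=n$, and put $E=(M-n)(1-\gamma^{n-1})$. Since $M\ge8$, we have $n-1\ge M/4$. Using $1-\gamma^k\ge\frac12\min\{1,ck\}$ and $c\le1/2$, we get

$$
E\ge M\chi/16\ge c .
$$

Now (11) and $V\ge32/c$ give

$$
P(\underline H)\ge\frac{V\gamma E}c-2-\frac4c\ge\frac{11}c\ge22 .
$$

Since $P(h)\le2h+2$, it follows that $\underline H\ge10$.

Put $h=\underline H-3$. For all large $s$, the original queue stays at or above $h+2$ from slot $s$ on. Hence $H'[s+k]=H[s+k]-e_k\ge h$, and the $k$-th difference in (12) is at least the quantity in (13). The right-hand side of (12) is thus at least

$$
\big(h+\tfrac12\big)+\gamma^j\big(h+\tfrac32\big)\ge\gamma^{j-1}P(h)\ge\gamma^{j-1}\big(P(\underline H)-6\big).
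$$

Consequently,

$$
w_iy\ge E-\frac{8c+4}{\gamma V}\ge E-\frac c2\ge\frac{M\chi}{32}.
$$

This holds for all but finitely many packets delivered from each source. Lemma 3(b) proves (a).

*4) Proof of (b).* Take $K=\lceil\sqrt M\rceil$. As $\Gamma\to0$, both $K\Gamma$ and $\gamma^K$ tend to zero. We may therefore assume $2\le K\le n$, $K\Gamma<1$, and $4\gamma^K<1$.

Put $h=H[s]$, and let $A_k\ge e_k$ count the original transmissions in slots $s,\dots,s+k-1$. For $k\le K$,

$$
H[s+k]\ge h+A_k-K\Gamma,\qquad H'[s+k]\le h+A_k-e_k .
$$

With $e=e_k-K\Gamma\ge(1-K\Gamma)e_k$, these imply $H[s+k]\ge h+e$ and $H'[s+k]\le H[s+k]-e$. Hence

$$
L(H[s+k])-L(H'[s+k])\ge e\big(h+\tfrac12e\big)\ge(1-K\Gamma)^2e_k\big(h+\tfrac12e_k\big).
$$

By (13) and $h+\frac32\le3(h+\frac12)$,

$$
\begin{aligned}
c\sum_{k=1}^K\gamma^{k-1}e_k\big(h+\tfrac12e_k\big)
&\ge\big(h+\tfrac12\big)(1-\gamma^K)+\big(h+\tfrac32\big)(\gamma^j-\gamma^K)\\
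&\ge(1-4\gamma^K)\,\gamma^{j-1}P(h).
\end{aligned}
$$

The terms with $k>K$ in (12) are nonnegative, so

$$
\frac{V\gamma}c\,w_iy\ge(1-K\Gamma)^2(1-4\gamma^K)\,P(H[s]).
$$

Since $P\ge1/2$, the left-hand side of (11) is at most $(1+4K\Gamma+8\gamma^K/c)P(\underline H)$. Combining the two inequalities cancels $V$. Along the packets delivered from any source,

$$
\liminf w_iy\ \ge\ \frac{(1-K\Gamma)^2(1-4\gamma^K)(1-\gamma^{K-1})}{1+4K\Gamma+8\gamma^K/c}\,(M-K)=(1-o(1))M .
$$

The right-hand side depends only on $\gamma$ and $\Gamma$. Lemma 3(b) proves (b). ∎
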